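\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arcsinh}{arcsinh}

\title{Super-resolution, Sphere Packing and the Smoothed Diffraction Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the line, noisy super-resolution of $\Delta$-separated point sources has a sharp threshold at cutoff frequency $m=1/\Delta$. We determine the threshold in every fixed dimension $d\ge 2$ in a smoothed model: an adversary chooses the separated locations, and each is then displaced at random by a small fixed fraction of $1/m$. The threshold is $m=\gamma/\Delta$, where $\gamma$ is an explicit function of the optimal sphere packing density. For a circular aperture in the plane, $\gamma=(2\sqrt3/\pi)^{1/2}\approx1.05$. This is below the Rayleigh constant $1.22$, and below the worst-case lower bound $\sqrt{4/3}$ of Chen and Moitra.

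If $m\ge(1+\epsilon)\gamma/\Delta$, the amplitudes are polynomially bounded above and below, and the sources keep a margin from the edge of the field of view, then a polynomial time algorithm recovers them with high probability under inverse polynomial noise. Without the margin, an inefficient estimator does so for amplitudes fixed in advance. If $m\le(1-\epsilon)\gamma/\Delta$ and the displacements are small enough, there are instances on which every estimator fails with constant probability, even when the noise is nearly exponentially small.
\end{abstract}

\section{Introduction}

\subsection{Background}

An imaging system transmits only the low frequencies of a scene. When the scene consists of point sources, we would like to know how tightly they can be packed before these frequencies cease to determine them. Let $f_1,\dots,f_k\in[0,1)^d$ be the locations and $u_1,\dots,u_k\in\mathbb C$ the amplitudes. We observe
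$$v_\ell=\sum_{j=1}^k u_je^{i2\pi\langle\ell,f_j\rangle}+\eta_\ell,\qquad \ell\in\Z^d\cap m\Omega .$$
Here the integer $m$ is the cutoff frequency and $\eta_\ell$ is noise. The \emph{aperture} $\Omega$ is a convex body symmetric about the origin, such as the unit ball. A set is $\Delta$-separated if its points are at wrap-around Euclidean distance at least $\Delta$ from one another.

For $d=1$, Moitra \cite{M} gave a complete answer. The matrix pencil method is stable when $m>1/\Delta+1$, while for $m<(1-\epsilon)/\Delta$ two different signals can have exponentially close measurements. The constant has a simple meaning. A source with a real amplitude has two real parameters, there is room for $1/\Delta$ sources, and we receive about $2m$ real numbers. So on the line, stable and efficient recovery begins exactly when the measurements outnumber the unknowns.

Images have two or three dimensions, and there this principle is false in the worst case. We show that a small random displacement of the sources restores it, in every fixed dimension.

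\subsection{Previous Work and Connections}

Donoho \cite{D} and Cand\`es and Fernandez-Granda \cite{CFG} began the modern study of the problem. The work closest to ours is that of Chen and Moitra \cite{CM}, who treated the circular aperture in the plane. In our units, the Abbe limit is $m\Delta=1$ and the Rayleigh limit is $m\Delta\approx1.22$. Building on \cite{HK}, they gave a polynomial time algorithm for $m\Delta>1.53\ldots$. They also showed that two interleaved triangular lattices are exponentially hard to tell apart when $m\Delta<\sqrt{4/3}\approx1.155$, and they asked for the true limit. Hockmann \cite{Ho} proved that the linearized problem is well conditioned above the Rayleigh limit. For recent work on multivariate algorithms and on clustered sources, see \cite{FL,DB}.

Counting parameters suggests that $d+1$ measurements per source should suffice. There are two obstacles. The first is conditioning. When $d\ge2$, low density is necessary for a family of exponentials to be well conditioned \cite{La}, but it is far from sufficient. The second is computation. The standard forms of the matrix pencil method, Prony's method and MUSIC use a matrix whose rows and columns are indexed by half of the aperture. Its rank must reach $k$, so they need about $2^d$ measurements per source, even without noise.

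\paragraph{Further Connections}
The number $d+1$ is familiar in algebraic geometry. Generic double points impose independent conditions on polynomials \cite{AH}, and generic symmetric tensors of subgeneric rank have unique decompositions \cite{COV}, in each case with a few exceptions. These theorems give no noise tolerance and no efficient algorithm. In harmonic analysis, Olevskii and Ulanovskii \cite{OU} showed that specially chosen small perturbations of a lattice greatly improve its interpolation properties. Our model follows the smoothed analysis of Spielman and Teng \cite{ST}, which was applied to tensor decomposition in \cite{BCMV}.

\subsection{Our Results and Techniques}

An adversary chooses $k$ \emph{centers}. In the \emph{$\sigma$-smoothed model}, the $f_j$ are drawn independently and uniformly from the balls of radius $\sigma/m$ around the centers. An output is \emph{$t$-close} if its sources can be paired with the true ones so that all locations and amplitudes agree to within $t$.

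Let $\rho_d$ be the largest possible number of points per unit volume in a $1$-separated subset of $\R^d$. Write $|\Omega|$ for the volume of $\Omega$, and set
$$\gamma=\Big(\frac{(d+1)\rho_d}{|\Omega|}\Big)^{1/d}.$$
For the unit ball this gives $\gamma=1$ when $d=1$, $\gamma=(2\sqrt3/\pi)^{1/2}\approx1.050$ when $d=2$, and $\gamma=(3\sqrt2/\pi)^{1/3}\approx1.105$ when $d=3$, the last by the Kepler conjecture \cite{Ha}. Throughout the paper $d\ge2$, $\Omega$ and $\epsilon\in(0,1/4)$ are fixed, and $m$ is sufficiently large in terms of all the fixed parameters.

\begin{theorem}\label{thm:main}
Fix $0<\sigma\le\gamma/4$. There is a constant $C$ for which the following holds. Suppose that the centers are $\Delta$-separated and lie in $[\epsilon,1-\epsilon]^d$, and that $m\ge(1+\epsilon)\gamma/\Delta$. Then with probability at least $1-1/m$ over the smoothing, for all amplitudes with $1/m\le|u_j|\le m$ and all noise with $\max_\ell|\eta_\ell|\le\eta\le m^{-C}$, the algorithm {\sc Sweep} returns an output that is $m^C\eta$-close. It runs in time polynomial in $m$ and $\log(1/\eta)$.
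\end{theorem}

The algorithm is given $\eta$ and the fixed parameters, but not $k$ or the centers. We count arithmetic operations, allowing elementary functions and singular value decompositions as primitives. The constant $\gamma$ cannot be improved, even for positive amplitudes that are nearly equal.

\begin{theorem}\label{thm:lower}
Fix $0<\beta<1$. For every sufficiently small fixed $\sigma>0$ there is a $c>0$ for which the following holds. If $m\le(1-\epsilon)\gamma/\Delta$, there is a $\Delta$-separated set of centers in $[1/4,3/4]^d$ on which every estimator fails to be $(c/m)$-close with probability at least $1/3$. Here the locations are $\sigma$-smoothed, the amplitudes are independent and uniform in $[1-\sigma,1+\sigma]$, and the $\eta_\ell$ are independent complex Gaussians of standard deviation $\exp(-m^\beta)$. The estimator may know the centers.
\end{theorem}

The margin in Theorem~\ref{thm:main} says that the scene is bounded and that its spectrum is sampled slightly above the Nyquist rate. The margin is not needed for identifiability.

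\begin{theorem}\label{thm:torus}
Fix $0<\sigma\le\gamma/4$. There are a constant $C$ and an estimator, not claimed to be efficient, for which the following holds. Let the centers be any $\Delta$-separated subset of $[0,1)^d$ with $m\ge(1+\epsilon)\gamma/\Delta$. Let amplitudes with $1/m\le|u_j|\le m$ be fixed before the smoothing. Then with probability at least $1-1/m$, the estimator is $m^C\eta$-close for all noise with $\max_\ell|\eta_\ell|\le\eta\le m^{-C}$.
\end{theorem}

Both upper bounds rest on a bound for the \emph{confluent Vandermonde matrix} $V$. Its rows are indexed by $\ell\in\Z^d\cap m\Omega$. Source $j$ contributes $d+1$ columns, whose entries in row $\ell$ are $e^{i2\pi\langle\ell,f_j\rangle}(1,i2\pi\ell/m)$.

\begin{theorem}\label{thm:cond}
Fix $0<\sigma\le\gamma/4$, and let the centers be $\Delta$-separated with $m\ge(1+\epsilon)\gamma/\Delta$. With probability at least $1-1/m$, we have $\|Va\|_\infty\ge m^{-O(1/\log\log m)}\|a\|_\infty$ for all $a$. In particular $V$ has polynomially bounded condition number.
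\end{theorem}

We prove Theorems~\ref{thm:main}, \ref{thm:torus} and \ref{thm:cond} under a weaker hypothesis, in the spirit of Donoho's Rayleigh index \cite{D}. The product $m\Delta$ can be any positive constant, with $\sigma\le m\Delta/4$. All we need is that the density of the centers, measured on cubes of side $O(1/m)$, stays a constant factor below one per $d+1$ measurements.

These results are asymptotic, and the constants are large. We do not determine the worst-case threshold, and we do not let $\sigma$ tend to zero with $m$. Together with \cite{CM}, our results show that in the plane the worst-case threshold is strictly larger than the smoothed one.

\paragraph{Conditioning}
We move the sources a bounded distance to a well conditioned periodic configuration. A determinant is analytic along this motion, and so few singular values can be tiny. A dimension count then gives a test function that vanishes to second order at the other sources and is large somewhere near a given one. Such a function is unlikely to be small at a random point. The strategy borrows from the theory of random operators, where subharmonicity bounds the density of states \cite{CS} and unique continuation controls the effect of a single site \cite{BK}. We amplify the probability by resampling many sources at once, as in overcrowding estimates for random matrices \cite{N}.

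\paragraph{Recovery}
We sweep a hyperplane across the scene. Behind it, a weighted Newton iteration refines the known sources so that they can be subtracted. Ahead of it, a Chebyshev window \cite{Do} suppresses the unknown ones. What remains is a slab of logarithmic width, where MUSIC \cite{Sc} works. The reason is that inside such a slab, bandwidth normal to the slab can be simulated at polynomial cost. A decoding wave that starts from a boundary is also the mechanism behind spatial coupling \cite{KRU,DJM}. There the measurements are designed to carry the wave, whereas here we create it by taking linear combinations of the given ones.

\section{The Smoothed Condition Number}\label{sec:cond}

\subsection{Interpolation and Test Functions}

From now on we rescale by $m$. The sources are $x_j=mf_j$ in $\T=\R^d/m\Z^d$, and the signal is $\mu=\sum_ju_j\delta_{x_j}$. We measure $\int e_\xi\,d\mu$ for $\xi\in\Omega\cap\Z^d/m$, where $e_\xi(x)=e^{i2\pi\langle\xi,x\rangle}$. Smoothing now uses balls of radius $\sigma$. The letters $C$ and $c$ denote positive constants that depend only on the fixed parameters and may change from line to line. Let $Q(\kappa)=[-\kappa,\kappa]^d$ and $\sinc t=(\sin t)/t$.

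\begin{definition}
Fix constants $\Delta_0,b,\rho>0$ and $0<\sigma\le\Delta_0/4$. A set of centers is \emph{$\rho$-regular} if it is $\Delta_0$-separated and every half-open axis-parallel cube of side $b$ contains at most $\rho b^d$ of its points.
\end{definition}

The smoothing of such a set is $\Delta_0/2$-separated, so on $\T$ we have $k\le Cm^d$. Given any $\Delta_0$-separated set, we can repeat its points in a cube of side $b$ with period $b+\Delta_0$. This shows that the cube contains at most $\rho_d(1+b/\Delta_0)^d$ points. Taking $\Delta_0=(1+\epsilon)\gamma$ and $b$ large, we see that the centers in Theorems~\ref{thm:main}, \ref{thm:torus} and \ref{thm:cond} are $\rho$-regular with $(d+1)\rho<|\Omega|$.

A function $F$ has \emph{spectrum in $\Gamma$} if $F=\int e_\xi\,d\phi(\xi)$ for a finite complex measure $\phi$ on $\Gamma$. Its norm $\|F\|$ is the total variation of $\phi$. On $\T$ we use only periodic functions, and $\|F\|$ is the sum of the moduli of the Fourier coefficients. Under multiplication, spectra add and $\|FG\|\le\|F\|\|G\|$. All our spectra lie in a fixed ball, so $F$ and its first two derivatives are bounded by $C\|F\|$. The \emph{jet} of $F$ at $x$ is $JF(x)=(F(x),\nabla F(x))$.

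\begin{definition}
$F$ \emph{isolates} $x$ from a set $S$ if $F(x)=1$ and $JF=0$ on $S$. A finite set $X$ is \emph{$(\Gamma,K)$-interpolating} if for each $x\in X$ and each standard basis vector $\mathbf e$ of $\mathbb C^{d+1}$ there is an $F$ with spectrum in $\Gamma$ and $\|F\|\le K$ such that $JF(x)=\mathbf e$ and $JF=0$ on $X\setminus x$. We call these functions \emph{interpolants}.
\end{definition}

\begin{theorem}\label{thm:interp}
Let $\Gamma$ be a fixed symmetric convex body with $|\Gamma|>(d+1)\rho$. With probability at least $1-m^{-\frac12\log\log m}$, the smoothing of a $\rho$-regular subset of $\T$ is $(\Gamma,m^{C/\log\log m})$-interpolating.
\end{theorem}

Theorem~\ref{thm:cond} follows, because pairing $Va$ with the coefficients of an interpolant returns one coordinate of $a$. The rest of this section proves Theorem~\ref{thm:interp}. We start with some elementary tools.

\begin{observation}\label{obs:neumann}
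Suppose that we have approximate interpolants of norm at most $K$, each of whose jets on $X$ have total $\ell_1$ error at most $1/2$. Then a Neumann series gives exact interpolants of norm at most $2K$. The same holds if we interpolate only values.
\end{observation}

\begin{lemma}\label{lem:ops}
Let $P,K\ge1$ and $0<\alpha\le1$. Work either on $\R^d/P\Z^d$ or in a cube of side $P/2$ in $\R^d$, and put $\Gamma^+=\Gamma+Q(1/P)$.
\begin{itemize}
\item[(a)] If each $x\in X$ is isolated from $X\setminus x$ with spectrum in $\Gamma$ and norm at most $K$, then $X$ is $(\Gamma^+,CPK^2)$-interpolating.
\item[(b)] If $S$ is $(\Gamma,K)$-interpolating and $\dist(y,S)\ge\alpha$, then $y$ is isolated from $S$ with spectrum in $\Gamma^+\cup\{0\}$ and norm at most $1+CK|S|(P/\alpha)^4$.
\item[(c)] If $x$ is isolated from $S$ with spectrum in $\Gamma$ and norm at most $K$, and $|x-y|\ge\alpha$, then $x$ is isolated from $S\cup\{y\}$ with spectrum in $\Gamma^+$ and norm at most $CK(P/\alpha)^2$.
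\end{itemize}
\end{lemma}

\begin{proof}
The functions
$$s_{y,i}(z)=\frac{P}{2\pi}\sin\frac{2\pi(z_i-y_i)}{P},\qquad g_y(z)=\sum_{i=1}^d\sin^2\frac{\pi(z_i-y_i)}{P}$$
have spectrum in $Q(1/P)$. Also $Jg_y(y)=0$, $\|g_y\|\le d$ and $g_y(z)\ge4|z-y|^2/P^2$. For (a), let $F$ isolate $x$, and use $Fs_{x,i}$ and $F-\sum_i\partial_iF(x)Fs_{x,i}$. For (b), let $H$ be the combination of interpolants that has the same jets as $1/g_y$ on $S$, and use $1-g_yH$. For (c), multiply by $g_y/g_y(x)$.
\end{proof}

Part (b) is a form of Haraux's device for adding one frequency to an Ingham inequality \cite{Har}.

For the rest of this section, choose a dilate $\Gamma_0$ of $\Gamma$ and a $\kappa>0$ such that $|\Gamma_0|>(d+1)\rho$ and $\Gamma_0+Q(4\kappa)\subseteq\Gamma$. Put $\Gamma_i=\Gamma_0+Q(i\kappa)$. A function is \emph{narrow} if its spectrum is in $Q(\kappa)$.

\begin{fact}\label{fact:window}
For large $R$ there is a narrow $w_R\ge0$ with $\|w_R\|=1$, $Jw_R(0)=(1,0)$ and $c\le\int w_R\le CR^d$, such that $|Jw_R(z)|\le e^{-cR}|z|^{-d-1}$ whenever $|z|_\infty\ge R$.
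\end{fact}

\begin{proof}
Take $\prod_i\sinc(2\pi\kappa z_i/n)^n$, where $n$ is the largest even integer below $\kappa R$. For $|z|_\infty\ge R$ its jet is at most $C(R/(6|z|_\infty))^{n-1}$. The integral is at least $c$ because the gradient is bounded.
\end{proof}

We also use a consequence of Cartan's lower bound \cite[Chapter I, Theorem 11]{Le}.

\begin{fact}\label{fact:cartan}
Let $g$ be entire, with $g(0)\ne0$ and $|g(t)|\le e^D|g(0)|$ for $|t|\le2e$. For $0<\tau\le1/2$, we have $|g(t)|\ge\tau^{CD}|g(0)|$ for all $t\in[0,1]$ outside a set of measure $\tau$. Here $C$ is absolute.
\end{fact}

\subsection{A Reference Configuration}

The number $d+1$ enters both our upper and our lower bounds through the next lemma. It is an elementary approximate form of the Alexander--Hirschowitz theorem.

\begin{lemma}\label{lem:greedy}
Let $\Xi\subset\Z^d/P$ be finite, and let $\Xi^+=\Xi+\{-1,0,1\}^d/P$. There is a finite $Y\subset\R^d/P\Z^d$ for which the map $p\mapsto(Jp(y))_{y\in Y}$ is injective on polynomials with spectrum in $\Xi$, and surjective from polynomials with spectrum in $\Xi^+$. In particular $|\Xi|\le(d+1)|Y|\le|\Xi^+|$.
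\end{lemma}

\begin{proof}
Start with $Y$ empty. While some nonzero $p$ with spectrum in $\Xi$ has $Jp=0$ on $Y$, add a point $y$ with $p(y)\neq0$. The functions $p,ps_{y,1},\dots,ps_{y,d}$ have zero jets at the old points and linearly independent jets at $y$. So surjectivity is preserved, and hence the process must stop.
\end{proof}

Apply this with $\Xi=\Gamma_0\cap\Z^d/P$. Take $P$ to be a constant multiple of $b$, so large that $|\Xi|\ge(d+1)\rho P^d$ and $2/P\le\kappa$. Lift $Y$ to a periodic subset of $\R^d$. For $y\in Y$, the function $\prod_i\sinc^2(\pi(z_i-y_i)/P)$ has jet $(1,0)$ at $y$ and zero jets on the rest of $y+P\Z^d$. Multiplying the periodic interpolants by it gives interpolants for the whole lifted set, with spectrum in $\Gamma_1$ and $L^2$ norm at most $C$.

Every period cube contains at least $\rho P^d$ points of $Y$. Hence any $\rho$-regular set in $\R^d$ can be mapped injectively into $Y$, moving each point by at most $C$.

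\subsection{Counting Small Singular Values}

In this subsection and the next, $L$ is large and $r=L^{1-1/(4d)}$. The set $X\subset\R^d$ is the smoothing of a $\rho$-regular set contained in a cube of side $L$, and $n=|X|\le CL^d$. Let $\mathcal H$ be the Hilbert space of $L^2$ functions with spectrum in $\Gamma_1$. On this space $\|F\|\le C\|F\|_2$. Define
$$T_X:\mathcal H\to\mathbb C^{(d+1)n},\qquad T_XF=(JF(x))_{x\in X}.$$
Let $N(X)$ count how many of the $(d+1)n$ singular values of $T_X$ are smaller than $e^{-c_0r}$. The constant $c_0$ is chosen in Lemma~\ref{lem:witness}.

\begin{lemma}\label{lem:count}
For any constants $c_0,c_1>0$, we have $\Pr[N(X)>c_1r^d]\le\exp(-cL^{3/2})$.
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_n$ be the points of $Y$ assigned to the centers, and let $X(t)$ be the tuple with entries $y_j+t(x_j-y_j)$. The interpolants for $Y$ give a right inverse $E$ of $T_{X(0)}$ with $\|E\|\le C\sqrt n$. Functions in $\mathcal H$ are entire, so
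$$g(t)=\det(T_{X(t)}E)$$
is entire, and $g(0)=1$. For complex $|t|\le2e$ the points of $X(t)$ have bounded imaginary parts. Thus $\|T_{X(t)}\|\le C\sqrt n$ and $|g(t)|\le\exp(CL^d\log L)$. By Fact~\ref{fact:cartan}, $|g(t)|\ge\exp(-CL^d\log^2L)$ for all $t\in[0,1]$ outside a set of measure $L^{-3d}$.

On the other hand, $|g(t)|$ is at most $\|E\|^{(d+1)n}$ times the product of the singular values of $T_{X(t)}$. This is at most $\exp(CL^d\log L-c_0rN(X(t)))$. So outside the exceptional set,
$$N(X(t))\le N_0:=CL^d(\log^2L)/r=o(r^d).$$

Now choose $t$ uniformly in $[1-L^{-2d},1]$, independently of $X$. The last bound holds with probability at least $1-L^{-d}$. Given $t$, the points of $X(t)$ are independent and uniform in balls of radius $t\sigma$, centered within $CL^{-2d}$ of the original centers. The laws of $X(t)$ and $X$ therefore have total variation distance at most $CL^{-d}$. Hence $N(X)\le N_0$ with probability at least $1/2$.

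Moving one source changes only $d+1$ rows and columns of $T_XT_X^*$. By eigenvalue interlacing, it changes $N(X)$ by at most $d+1$. The bounded differences inequality \cite{Mc} gives $\Pr[|N-\mathbb EN|\ge\lambda]\le2\exp(-c\lambda^2/L^d)$. It follows that $\mathbb EN\le N_0+CL^{d/2}=o(r^d)$. The lemma now follows from $r^{2d}/L^d=L^{d-1/2}\ge L^{3/2}$.
\end{proof}

\subsection{Isolating One Source}

\begin{lemma}\label{lem:witness}
There are constants $c_0,c_1>0$ with the following property. Fix an outcome $X$ with $N(X)\le c_1r^d$, and let $x$ be uniform in any ball of radius $\sigma$. With probability at least $1-\exp(-\log^4L)$, the point $x$ is isolated from $X$ with spectrum in $\Gamma_1$ and norm at most $K_0=\exp(Cr\log^4L)$.
\end{lemma}

\begin{proof}
Choose $a,c_1>0$ with $|\Gamma_0|>(d+1)\rho(1+4a)^d+c_1$. Let $B_1\subset B_2\subset B_3$ be the cubes of sides $r$, $(1+2a)r$ and $(1+4a)r$ concentric with the ball. Let $W$ be the convolution of the indicator of $B_2$ with $w_{ar}/\int w_{ar}$. Then $W$ is narrow, $\|W\|_2\le Cr^{d/2}$, and $W\ge1/2$ on $B_1$. For a suitable constant $c_0$ we also have $|JW|\le e^{-2c_0r}$ outside $B_3$.

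Consider the functions $F=Wp\in\mathcal H$, where $p$ has spectrum in $\Gamma_0\cap\Z^d/r$. They form a space of dimension $(1+o(1))|\Gamma_0|r^d$. We impose two kinds of linear conditions:
\begin{itemize}
\item $JF=0$ on $X\cap B_3$;
\item $F$ is orthogonal to the right singular vectors of $T_X$ with singular value in $(0,e^{-c_0r})$.
\end{itemize}
There are at most $((d+1)\rho(1+4a)^d+c_1+o(1))r^d$ conditions, so a nonzero solution exists. Normalize it by $\sup|p|=1$. Since $p$ has period $r$, there is a $z\in B_1$ with $|F(z)|\ge1/2$.

Bernstein's inequality gives $|\nabla p|\le C$, so $\|T_XF\|\le C\sqrt n\,e^{-2c_0r}$. By the second condition, $F$ is within $e^{c_0r}\|T_XF\|=o(1)$ of the kernel of $T_X$. Its projection $F_0$ onto that kernel satisfies
$$JF_0=0\text{ on }X,\qquad\|F_0\|\le Cr^{d/2},\qquad|F_0(z)|\ge1/3 .$$

The ball of radius $R=2\sqrt d\,r$ around $z$ contains every possible $x$. For each unit vector $v$, apply Fact~\ref{fact:cartan} to $t\mapsto F_0(z+tRv)$ with $D=Cr$. Integrating in polar coordinates, we find that $|F_0|\ge\tau^{Cr}/3$ on this ball outside a set of volume $Cr^d\tau$. Take $\tau=\exp(-2\log^4L)$ and use $F_0/F_0(x)$.
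\end{proof}

\subsection{Isolating Every Source}

We will take $L=\log m$, and then the failure probability in Lemma~\ref{lem:witness} is too large for a union bound over all sources. However, many sources are very unlikely to fail together, and a few failures can be repaired.

\begin{lemma}\label{lem:local}
Let $X$ be the smoothing of a $\rho$-regular set in a cube of side $L$. With probability at least $1-e^{-L\log L}$, it is $(\Gamma_3,e^{CL/\log L})$-interpolating.
\end{lemma}

\begin{proof}
Let $q=\lfloor L/\log^2L\rfloor$. Fix $q$ of the centers, and let $S$ be the corresponding sources. Apply Lemma~\ref{lem:count} to $X\setminus S$, and condition on this set. The points of $S$ are still independent, and Lemma~\ref{lem:witness} applies to each of them. So the probability that none of them is isolated from $X\setminus S$, with spectrum in $\Gamma_1$ and norm at most $K_0$, is at most
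$$\exp(-cL^{3/2})+\exp(-q\log^4L).$$
There are at most $e^{Cq\log L}$ choices of $S$. Thus with probability at least $1-e^{-L\log L}$, every $S$ contains a point that is isolated in this way. Assume that this is so.

We use Lemma~\ref{lem:ops} with $P=4L$. Call $x$ \emph{ordinary} if it is isolated from $X\setminus x$ with spectrum in $\Gamma_2$ and norm at most $K_0(CL^2)^q\le e^{CL/\log L}$. By part (c), every set of $q$ sources contains an ordinary one. So fewer than $q$ sources are not ordinary.

By (a), the ordinary sources form an interpolating set. By (b), each remaining source is isolated from them, and by (c) it is isolated from the other remaining sources as well. A last use of (a) shows that $X$ is interpolating. These steps enlarge the spectrum by at most $Q((q+3)/P)\subseteq Q(\kappa)$, and all norms stay below $e^{CL/\log L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interp}]
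Let $L=\log m$ and lift the sources to $\R^d$. For each $j$, apply Lemma~\ref{lem:local} to the centers in the cube of side $L$ around the $j$th center. All $k$ applications succeed except with probability $Cm^de^{-L\log L}\le m^{-\frac12\log\log m}$.

Let $F$ be one of the resulting interpolants at $x_j$, and put $G=F\,w_{L/3}(\cdot-x_j)$. Then $G$ has spectrum in $\Gamma$, and it has the correct jets at the sources belonging to the cube. Its jets at all other lifted sources have total size at most $Ce^{CL/\log L-cL}=o(1)$. The periodization of $G$ has at most $Cm^d$ nonzero Fourier coefficients, each bounded by $m^{-d}\int|G|$. So its norm is at most $CL^d\|F\|$. Observation~\ref{obs:neumann} finishes the proof.
\end{proof}

\section{A Sweeping Algorithm}\label{sec:alg}

Assume that $(d+1)\rho<|\Omega|$. Choose a dilate $\Omega_1$ of $\Omega$ and a new value of $\kappa>0$ with
$$|\Omega_1|>(d+1)\rho,\qquad\Omega_1+Q(2\kappa)\subseteq\Omega,\qquad Q(4\kappa)\subseteq\Omega_1 .$$
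Narrow again means spectrum in $Q(\kappa)$. Next choose a constant $A$ so large that the \emph{needle} $\Omega_2=[-A,A]\times[-\kappa,\kappa]^{d-1}$ has volume greater than $(d+1)\rho$. The needle can extend far beyond the frequencies we measure, and it appears only in the analysis.

Call $X\subset\T$ \emph{good} if it is $\Delta_0/2$-separated, $(\Omega_1,m)$-interpolating and $(\Omega_2,m)$-interpolating. By Theorem~\ref{thm:interp}, the smoothed sources are good with probability at least $1-1/m$.

We say that we \emph{know $\nu$ on $\Gamma$ with error $\theta$} if we have each $\int e_\xi\,d\nu$, for $\xi\in\Gamma\cap\Z^d/m$, to within $\theta$. If we know $\mu$ on $\Omega$ with error $\eta$ and $G$ is narrow, then we know $G\mu$ on $\Omega_1$ with error $\eta\|G\|$. Write $t$ for the first coordinate of $x$. Theorem~\ref{thm:main} follows from a deterministic statement.

\begin{theorem}\label{thm:sweep}
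Let the sources be good, with $t_j\in[\epsilon m/2,m-\epsilon m/2]$ and $1/m\le|u_j|\le m$. If we know $\mu$ on $\Omega$ with error $\eta\le m^{-C}$, then {\sc Sweep} finds an $m^C\eta$-close output in time polynomial in $m$ and $\log(1/\eta)$.
\end{theorem}

\subsection{Refining Known Sources}

Set $\alpha=m^{-2d-2}$. It is important that the next lemma puts no restriction on the relative sizes of the weights.

\begin{lemma}\label{lem:newton}
Let $\nu=\sum_jw_j\delta_{x_j}$ have $\Delta_0/2$-separated, $(\Omega_1,m)$-interpolating support, with $|w_j|\le W$. Suppose that we know $\nu$ on $\Omega_1$ with error $\theta$, and that we have points $z_j$ with $|z_j-x_j|\le\alpha$. In time polynomial in $m$ and $\log(2+W/\theta)$ we can find $\widehat w_j$ and $\widehat x_j$ with
$$|\widehat x_j-x_j|\le2\alpha,\qquad|\widehat w_j-w_j|+|w_j||\widehat x_j-x_j|\le m^C\theta .$$
\end{lemma}

\begin{proof}
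We keep estimates $\widehat x_j$ within $\alpha$ of $z_j$, starting from $z_j$. Let $E=\max_j|w_j||\widehat x_j-x_j|$. Since $Cm\alpha k\le1/2$, Observation~\ref{obs:neumann} shows that $\{\widehat x_j\}$ is $(\Omega_1,2m)$-interpolating. Least squares therefore finds interpolants for it of norm at most $K=Cm^{d/2+1}$.

Pair these interpolants with the measurements. By Taylor's theorem at the points $\widehat x_j$, we obtain $a_j\in\mathbb C$ and $b_j\in\mathbb C^d$ with
$$|a_j-w_j|\le\zeta,\qquad|b_j-w_j(x_j-\widehat x_j)|\le\zeta,\qquad\text{where }\zeta=CK(\theta+k\alpha E).$$
Let the next estimate $\widehat x_j'$ minimize $|b_j-a_j(z-\widehat x_j)|$ over $|z-z_j|\le\alpha$. The point $x_j$ is feasible and has value at most $2\zeta$. Hence $|a_j||\widehat x_j'-x_j|\le4\zeta$, and so $|w_j||\widehat x'_j-x_j|\le5\zeta$. Since $Kk\alpha=o(1)$, the new value of $E$ is at most $CK\theta+E/2$. After $O(\log(2+W/\theta))$ rounds we have $\zeta\le m^C\theta$, and we output $\widehat w_j=a_j$ together with the current locations.
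\end{proof}

\subsection{Finding the Sources in a Slab}

In this subsection $X$ is good, and $Z\subseteq X$ lies in a slab $|t-\tau|\le2\log m$. We first show that narrow functions suffice to tell the points of $Z$ apart. The proof uses superoscillation \cite{Be} to imitate the needle inside the slab.

\begin{lemma}\label{lem:slab}
For each $x\in Z$ there is a narrow function on $\T$, of norm at most $m^C$, that equals one at $x$ and zero on $Z\setminus x$.
\end{lemma}

\begin{proof}
We may assume that $\tau=0$. Let $a$ be a small constant, and choose $\omega\in2\pi\Z/m$ between $a/(2\log m)$ and $a/\log m$. On the slab, $y=\sin\omega t$ satisfies $|y|\le2a$, and
$$e^{i2\pi\xi_1t}=\exp\big(i2\pi\xi_1\arcsin(y)/\omega\big).$$
For $|\xi_1|\le A$, the right side is analytic in $|y|<1$ and bounded there by $e^{\pi^2A/\omega}$. Its Taylor coefficients obey the same bound. Truncate the series at degree $\lfloor2\pi\kappa/\omega\rfloor$. As a function of $t$, the result is narrow and has norm at most $m^C$. If $a$ is small enough, its error on the slab is at most
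$$2(2a)^{2\pi\kappa/\omega}e^{\pi^2A/\omega}\le2e^{-1/\omega}\le m^{-d-2}.$$
Make this substitution in every term of an interpolant with spectrum in $\Omega_2$. The values on $Z$ change by at most $k\cdot m\cdot m^{-d-2}\le1/2$ in total. Now apply Observation~\ref{obs:neumann}.
\end{proof}

Next we give a version of MUSIC that tolerates sources of any strength, including ones near the noise level.

\begin{lemma}\label{lem:music}
Suppose that we know $\nu=\sum_{x_j\in Z}w_j\delta_{x_j}$ on $Q(4\kappa)$ with error $\theta$. In polynomial time we can find a set of points, each within $\alpha$ of $Z$, that includes a point within $\alpha$ of every $x_j$ with $|w_j|\ge m^C\theta$.
\end{lemma}

\begin{proof}
Let $I=Q(2\kappa)\cap\Z^d/m$ and $v(z)=(e_\xi(z))_{\xi\in I}$. Let $\mathcal S$ be the span of the vectors $v(x_j)$ with $x_j\in Z$. There is a $K=m^C$ with the following two properties.
\begin{itemize}
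\item[(i)] There are vectors $y_j$ with $\|y_j\|_2\le K$ such that $v(x_i)^*y_j$ is one if $i=j$ and zero otherwise.
\item[(ii)] If $\dist(z,Z)\ge\alpha$, then $\dist(v(z),\mathcal S)\ge1/K$.
\end{itemize}
Property (i) is Lemma~\ref{lem:slab}. For (ii), use that lemma to find a narrow $H$ equal to $1/g_z$ on $Z$. Then $1-g_zH$ has spectrum in $I$ and polynomially bounded norm, vanishes on $Z$, and equals one at $z$.

The entries of $M_0=\sum_jw_jv(x_j)v(x_j)^*$ are measurements of $\nu$. So we have a matrix $M$ with $\|M-M_0\|\le\theta_1:=|I|\theta$. Let $\mathcal U$ be the span of the left singular vectors of $M$ with singular value at least $\lambda=4K\sqrt{|I|}\,\theta_1$. We output every $z$ in a fine grid of inverse polynomial mesh for which $\dist(v(z),\mathcal U)\le1/(2K)$.

Every $u\in\mathcal U$ equals $Mu'$ for some $u'$ with $\|u'\|_2\le\|u\|_2/\lambda$. It therefore lies within $\theta_1\|u\|_2/\lambda$ of $\mathcal S$. Applying this to the projection of $v(z)$, we see that an output point has $\dist(v(z),\mathcal S)\le3/(4K)$. By (ii) it is within $\alpha$ of $Z$.

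Conversely, $w_jv(x_j)=M_0y_j$ lies within $(\lambda+\theta_1)K\le2\lambda K$ of $\mathcal U$. If $|w_j|\ge8\lambda K^2$, then $\dist(v(x_j),\mathcal U)\le1/(4K)$, and the grid point nearest to $x_j$ is output.
\end{proof}

\subsection{Chebyshev Windows}

Let $p<q$ with $q-p=O(\log m)$, let $D=\lfloor\kappa m\rfloor$, and let $T_D$ be the Chebyshev polynomial of degree $D$. Define
$$\varphi(t)=\sin\frac{\pi(t-p)}m\,\sin\frac{\pi(q-t)}m,\qquad G_{p,q}(x)=T_D(1+2\varphi(t)).$$

\begin{claim}\label{claim:cheb}
$G_{p,q}$ is a narrow function on $\T$ of norm at most $Cme^{\pi\kappa(q-p)}$. It satisfies $|G_{p,q}|\le1$ when $t$ is outside the arc $(p,q)$. For $t\in[p,q]$,
$$\log G_{p,q}=2\pi\kappa\sqrt{(t-p)(q-t)}+O(1),\qquad\Big|\frac{d}{dt}\log G_{p,q}\Big|\le Cm .$$
\end{claim}

\begin{proof}
The function $\varphi$ is a trigonometric polynomial of degree one and period $m$, and outside the arc it takes values in $[-1,0]$. On the arc, $G_{p,q}=\cosh(2D\arcsinh\sqrt\varphi)$, and the argument of $\cosh$ is $2\pi\kappa\sqrt{(t-p)(q-t)}+o(1)$. The norm is at most $2D+1$ times the maximum modulus. Finally, $|\varphi'|\le\pi/m$, and $0\le T_D'(y)/T_D(y)\le D^2$ for $y\ge1$.
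\end{proof}

The square root is what drives the sweep. Moving $q$ forward raises the window much more at its old edge than it does further back. Let $h=\log m$ and $H=\Lambda^2\log m$, where $\Lambda$ is a large constant to be chosen last. For a position $\tau$, put
$$p=\tau-H,\qquad G=G_{p,\tau},\qquad\widetilde G=G_{p,\tau+h},\qquad\Theta=e^{2\pi\kappa\sqrt{Hh}}=m^{2\pi\kappa\Lambda}.$$
For large $m$, Claim~\ref{claim:cheb} gives
\begin{align}
\widetilde G/G&\le\Theta^{1/2}&&\text{for }t\in[p,\tau-h+1],\label{eq:behind}\\
\widetilde G&\ge\Theta^{3/4}&&\text{for }t\in[\tau,\tau+1],\label{eq:front}\\
\widetilde G&\le m&&\text{for }t\in[p,p+2].\label{eq:rear}
\end{align}
For \eqref{eq:behind} we used $t-p\le H$ and $\sqrt{\tau+h-t}-\sqrt{\tau-t}\le(\sqrt2-1+o(1))\sqrt h$.

\subsection{The Algorithm}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\sc Sweep}. \textbf{Input:} the measurements and $\eta$. \textbf{Output:} $\{(\widehat u_j,\widehat x_j)\}$.
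\begin{enumerate}\itemsep0pt
\item Start with an empty list of locations.
\item For $\tau=0,1,\dots,m-1$:
\begin{enumerate}\itemsep0pt
\item Apply Lemma~\ref{lem:newton} to the list and the measurements of $G\mu$, obtaining $(\widehat w_j,\widehat x_j)$.
\item For each $j$ with $\widehat t_j\in[p+1,\tau-h]$, subtract $\widehat w_j\,(\widetilde G/G)(\widehat x_j)\,\delta_{\widehat x_j}$ from $\widetilde G\mu$.
\item Apply Lemma~\ref{lem:music} to the remainder. Append each resulting point to the list, unless it is within $2\alpha$ of a point already there.
\end{enumerate}
\item Apply Lemma~\ref{lem:newton} to the list and the measurements of $\mu$, and output the result.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
We maintain an invariant: at the start of round $\tau$, the points on the list are within $\alpha$ of distinct sources, and these sources include all those with $t_j\le\tau$. It holds for $\tau=0$. Because of the margin, the parts of our arcs that wrap around the torus contain no sources.

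Assume that $\eta\|G\|\le1$ and $\eta\|\widetilde G\|\le1$. This holds once $\eta\le m^{-C\Lambda^2}$. In the rest of the proof, the exponents $C$ do not depend on $\Lambda$.

In step (a), the unlisted sources have $t_j>\tau$, so $|G|\le1$ there. Thus we know the listed part of $G\mu$ on $\Omega_1$ with error $1+km$. With $w_j=G(x_j)u_j$, Lemma~\ref{lem:newton} gives
\begin{equation}\label{eq:fit}
|\widehat w_j-w_j|+|w_j||\widehat x_j-x_j|\le m^C .
\end{equation}

In step (b), fix a frequency $\xi\in\Omega_1$. By \eqref{eq:behind} and Claim~\ref{claim:cheb}, on the region $t\in[p,\tau-h+1]$ the function $e_\xi\widetilde G/G$ is bounded by $\Theta^{1/2}$, and its gradient is bounded by $Cm\Theta^{1/2}$. By \eqref{eq:fit}, each subtraction cancels the contribution of its source up to an error of $m^C\Theta^{1/2}$.

Every source with $t_j\in[p+2,\tau-h-1]$ is listed and is subtracted. Let $Z$ consist of the sources with $t_j\in[\tau-h-1,\tau+h]$ that are not subtracted. All other sources that remain have $|\widetilde G(x_j)|\le m$, by \eqref{eq:rear} and Claim~\ref{claim:cheb}. Hence we know
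$$\sum_{x_j\in Z}\widetilde G(x_j)u_j\delta_{x_j}$$
on $\Omega_1$ with error $\theta=m^C\Theta^{1/2}$.

In step (c), the sources with $t_j\in(\tau,\tau+1]$ belong to $Z$. By \eqref{eq:front}, their weights have modulus at least $\Theta^{3/4}/m\ge m^{\pi\kappa\Lambda/2-C}\theta$. Choose $\Lambda$ so large that this exceeds the threshold in Lemma~\ref{lem:music}. Then all these sources are found, and every point found is within $\alpha$ of a source. Since $4\alpha<\Delta_0/2$, a point is discarded exactly when its source is already listed. This proves the invariant.

At the end all sources are listed. Step 3 has error $m^C\eta$, by Lemma~\ref{lem:newton} and the bound $|u_j|\ge1/m$.
\end{proof}

\section{Impossibility Below the Threshold}

We now prove Theorem~\ref{thm:lower}. In a smoothed model it is not enough to exhibit two indistinguishable signals. We show that in a \emph{typical} signal one source can be moved, with its neighbors making adjustments that decay rapidly with distance. By increasing $\beta$ slightly, it suffices to treat noise of standard deviation $\exp(-(m/8)^\beta)$, since an estimator can always add noise of its own.

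\subsection{A Sampling Formula}

\begin{lemma}\label{lem:sampling}
There are a periodic $(1-\epsilon)\gamma$-separated set $Y\subset\R^d$ containing $0$, and smooth functions $\Phi_y:\R^d\to\R^{d+1}$ for $y\in Y$, with $\Phi_0=0$, such that
$$e_\xi(x)=\sum_{y\in Y}Je_\xi(y)\cdot\Phi_y(x)\qquad\text{for all }\xi\in\Omega .$$
Moreover $\Phi_y$ and its first two derivatives are bounded by $C\exp(-2|x-y|^\beta)$.
\end{lemma}

\begin{proof}
Let $\Xi=(\Omega+Q(1/P))\cap\Z^d/P$, so that $|\Xi^+|=(1+o(1))|\Omega|P^d$ as $P\to\infty$. Repeat a large cube of a nearly optimal packing periodically. By the definition of $\gamma$, for a large constant $P$ this gives a $P$-periodic set $Y$ with separation strictly greater than $(1-\epsilon)\gamma$ and with $n+1$ points per period, where $(d+1)n\ge|\Xi^+|$.

By Lemma~\ref{lem:greedy}, the jets at some $n$ points determine every polynomial with spectrum in $\Xi$. The corresponding minor is a nonzero real analytic function of the points, so the same is true for a dense set of $n$-tuples. Move $n$ of our points slightly so that they form such a tuple, and translate so that the last point is $0$. Since $\Xi$ is symmetric, there are $\R^{d+1}$-valued trigonometric polynomials $\pi_y$, with $\pi_0=0$, such that
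$$p(x)=\sum_{y\in Y/P\Z^d}Jp(y)\cdot\pi_y(x)$$
for all $p$ with spectrum in $\Xi$.

Let $w$ be a real function with spectrum in $Q(1/P)$ that equals one at $0$ and vanishes on the rest of $P\Z^d$. We require $w$ and its first three derivatives to be $O(\exp(-2|z|^\beta))$. For example, multiply $\prod_i\sinc(\pi z_i/P)$ by the Fourier transform of an even Gevrey bump of order less than $1/\beta$.

Fix $x$, and apply the last formula to the periodization $p$ of $e_\xi\,w(\cdot-x)$. This polynomial has spectrum in $\Xi$, and $p(x)=e_\xi(x)$. We get
$$e_\xi(x)=\sum_{y\in Y}J\big(e_\xi\,w(\cdot-x)\big)(y)\cdot\pi_y(x).$$
The product rule puts this in the required form.
\end{proof}

\subsection{Moving One Source}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Up to a translation, the centers are $Y_0=Y\cap Q(m/4)$. A signal is described by parameters $\theta_y=(a_y,h_y)\in\R\times\R^d$, through
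$$\mu_\theta=\sum_{y\in Y_0}(1+a_y)\delta_{y+h_y}.$$
The parameter $\theta$ is uniform in $B=\{|a_y|\le\sigma,\ |h_y|\le\sigma\text{ for all }y\in Y_0\}$. We set $\theta_z=0$ for $z\in Y\setminus Y_0$.

We first find coordinates in which the measurements are linear. For $z\in Y$, define
$$N(\theta)_z=\sum_{y\in Y_0}\Big[(1+a_y)\big(\Phi_z(y+h_y)-\Phi_z(y)\big)-(h_y\cdot\nabla)\Phi_z(y)\Big].$$
By Lemma~\ref{lem:sampling}, for all $\xi\in\Omega$,
\begin{equation}\label{eq:linear}
\int e_\xi\,d\mu_\theta=\sum_{y\in Y_0}e_\xi(y)+\sum_{z\in Y}Je_\xi(z)\cdot\big(\theta_z+N(\theta)_z\big).
\end{equation}
Work on the convex domain where $|\theta_y|\le3\sigma$ for all $y$. The block $\partial N_z/\partial\theta_y$ depends only on $\theta_y$. It is bounded by $C\sigma\exp(-2|z-y|^\beta)$, and its derivative is bounded by $C\exp(-2|z-y|^\beta)$. In this proof, $C$ does not depend on $\sigma$. Since $|z|^\beta\le|y|^\beta+|z-y|^\beta$, for small $\sigma$ the map $N$ is $\frac12$-Lipschitz in each of the norms
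$$\|D\|_1=\sum_z|D_z|,\qquad\|D\|_*=\sum_z\exp(|z|^\beta)|D_z| .$$
In particular $S(\theta)=\theta+N(\theta)|_{Y_0}$ is injective, and the entries of the inverse of its derivative $S'$ are at most $2$.

Next we find an invisible direction. Let $E_0\in\R^{d+1}$ be the basis vector with $JF\cdot E_0=\partial_1F$, and let $E_z=-\partial_1\Phi_z(0)$ for $z\ne0$. Then $\|E\|_*\le C$. Differentiating the sampling formula at $0$ gives
\begin{equation}\label{eq:null}
\sum_{z\in Y}Je_\xi(z)\cdot E_z=0\qquad\text{for all }\xi\in\Omega .
\end{equation}
Let $s$ be a small constant multiple of $\sigma$. For each $\theta\in B$, the contraction principle gives a unique $\Psi(\theta)$ in our domain with
$$S(\Psi(\theta))=S(\theta)+sE|_{Y_0},\qquad\|\Psi(\theta)-\theta\|_*\le2s\|E\|_*\le Cs .$$
The map $\Psi$ is smooth and injective. It has three further properties.

\emph{It moves a source.} Since $\Phi_0=0$ we have $N(\cdot)_0=0$, so the source near $0$ moves by exactly $s$. The other sources stay far from it. Hence no output has location error less than $s/2$ for both $\theta$ and $\Psi(\theta)$.

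\emph{It hardly changes the measurements.} By \eqref{eq:linear} and \eqref{eq:null}, the change at frequency $\xi$ is
$$\sum_{z\notin Y_0}Je_\xi(z)\cdot\big(N(\Psi(\theta))-N(\theta)-sE\big)_z=O\big(\exp(-(m/4)^\beta)\big).$$
There are at most $Cm^d$ measurements. After the Gaussian noise is added, the two distributions of the data are at total variation distance $o(1)$.

\emph{It nearly preserves the prior.} The Jacobian of $\Psi$ is $\det S'(\theta)/\det S'(\Psi(\theta))$. Along the segment from $\theta$ to $\Psi(\theta)$, the derivatives of the entries of $S'$ have absolute sum at most $Cs$. The entries of $(S')^{-1}$ are bounded, so $\log\det S'$ changes by at most $Cs$. Thus the Jacobian is at least $e^{-Cs}$. Also, $\theta_y$ moves by at most $Cs\exp(-|y|^\beta)$. A union bound over $y$ shows that $B'=\{\theta\in B:\Psi(\theta)\in B\}$ has probability at least $1-Cs/\sigma$.

Fix an estimator, and let $f(\theta)$ be the probability that it fails to achieve location error less than $s/2$ on $\mu_\theta$. The first two properties give $f(\theta)+f(\Psi(\theta))\ge1-o(1)$. Integrating over $B'$ and changing variables, we obtain
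$$(1+e^{Cs})\,\mathbb Ef\ge1-Cs/\sigma-o(1).$$
So $\mathbb Ef\ge1/3$ when $s/\sigma$ is small enough. Undoing the rescaling gives the theorem with $c=s/3$.
\end{proof}

\section{Sources That Wrap Around}

When the sources fill the torus, the sweep has nowhere to start. We prove Theorem~\ref{thm:torus} by a quantitative version of the tangent space argument used for generic identifiability \cite{COV}. A competing signal that misses $M$ sources can be described with $O(M\log m)$ bits, and each description confines a constant fraction of those $M$ sources to tiny balls.

\begin{proof}[Proof of Theorem~\ref{thm:torus}]
We keep $\Omega_1$, $\kappa$ and $\alpha$ from Section~\ref{sec:alg}. Call a signal \emph{admissible} if its support is $\Delta_0/2$-separated and $(\Omega_1,m)$-interpolating, and its amplitudes have moduli in $[1/m,m]$. Lemma~\ref{lem:newton} has the following consequence, because a single run of its procedure is valid for both signals.
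\begin{itemize}
\item[($\ast$)] If the sources of two admissible signals can be paired within distance $\alpha$, and their measurements differ by at most $\theta$, then the signals are $m^C\theta$-close under this pairing.
\end{itemize}

Color the centers greedily with a constant number of colors, so that each class is so widely separated that Theorem~\ref{thm:interp} applies to it with $\Gamma=Q(\kappa)$. Let $\mathcal G$ be the event that $\mu$ is admissible and each class of sources is $(Q(\kappa),m)$-interpolating. It has probability at least $1-m^{-2}$.

Among the admissible signals that match every measurement to within $\eta$, the estimator returns one with the fewest sources. Let $\eta_0=m^{-C_0}$, where $C_0$ is chosen last, and suppose that $\eta\le\eta_0$. Call an outcome $X\in\mathcal G$ \emph{ambiguous} if there is an admissible $\nu$ with at most $k$ sources, whose measurements are within $2\eta_0$ of those of $\mu$, and for which
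$$U=\{j:\dist(x_j,\operatorname{supp}\nu)>\alpha/10\}$$
is nonempty. If $X\in\mathcal G$ is not ambiguous, then the output has exactly $k$ sources and ($\ast$) applies to it. So it remains to bound the probability of ambiguity.

Let $X$ be ambiguous, with a witness $\nu$, and put $M=|U|$. Each source outside $U$ has its own partner in $\nu$, so at most $M$ points of $\nu$ are left over. Choose $S\subseteq U$ within one color class, with $|S|\ge cM$. The \emph{record} consists of the following data:
\begin{itemize}
\item the index sets $U$ and $S$;
\item the cells containing the leftover points of $\nu$, in a fixed grid of cell diameter at most $\alpha$;
\item the cells containing $x_j$ for $j\in S$, in a fixed grid of cell diameter at most $m^{-C_1}$.
\end{itemize}
There are at most $m^{C_2M}$ records with a given $M$, where $C_2$ depends on $C_1$ but not on $C_0$.

Suppose that two ambiguous outcomes $X$ and $\widetilde X$ agree outside $S$ and admit the same record, with witnesses $\nu$ and $\widetilde\nu$. Put $h=\max_j|x_j-\widetilde x_j|\le m^{-C_1}$. The sources of $\nu$ and $\widetilde\nu$ can be paired within distance $\alpha$, and their measurements differ by at most $m^C(h+\eta_0)$. By ($\ast$), these two signals are $m^C(h+\eta_0)$-close. Here and below, $C$ does not depend on $C_0$ or $C_1$.

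Choose $j\in S$ and a coordinate $i$ with $|(x_j-\widetilde x_j)_i|\ge h/\sqrt d$. By Lemma~\ref{lem:ops}(b), we can isolate $x_j$ from the support of $\nu$. Multiply the isolating function by the narrow interpolant, for the color class of $S$, that has value zero and gradient equal to the $i$th basis vector at $x_j$. The product $F$ has spectrum in $\Omega$ and norm at most $m^C$. It has that same jet at $x_j$, and zero jets on the support of $\nu$ and at the other sources in $S$. By Taylor's theorem,
$$\int F\,d(\widetilde\mu-\mu)=u_j(\widetilde x_j-x_j)_i+O(m^Ch^2),\qquad\int F\,d(\widetilde\nu-\nu)=O\big(m^C(h+\eta_0)^2\big).$$
These two integrals differ by at most $4\eta_0\|F\|$. Hence $h\le m^C(h^2+\eta_0)$. Taking $C_1=C+1$, we conclude that $h\le2m^C\eta_0$.

So once the record and the sources outside $S$ are fixed, each source in $S$ is confined to a ball of radius $2m^C\eta_0$. By independence, the probability of admitting a given record is at most $(m^{C+1}\eta_0)^{|S|}$. The probability of ambiguity is therefore at most
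$$\sum_{M\ge1}m^{C_2M}\,(m^{C+1-C_0})^{cM},$$
which is less than $m^{-2}$ when $C_0$ is large enough.
\end{proof}

\end{document}
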